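\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\bf SHARP ERROR ESTIMATES FOR THE ITERATIVELY REGULARIZED GRADIENT METHOD AND ITS ACCELERATED VERSION FOR NONCONVEX ILL-POSED OPTIMIZATION PROBLEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

We consider the minimization of a possibly nonconvex functional on a Hilbert space whose second derivative has Lipschitz constant $L$. For the iteratively regularized gradient method, an error estimate $O(\sqrt\delta)$ in terms of the error level $\delta$ is known when the element $w$ in the source condition satisfies $L\|w\|<t_0\approx 0.316$. We prove it whenever $L\|w\|<1$ and show that this threshold is exact: no method admits such an estimate uniformly for $L\|w\|\leq 1$. Below the threshold, the coefficient of $\sqrt\delta$ that we obtain is optimal up to an absolute factor. We also construct an accelerated version of the method. It has the same threshold and the same error bound and uses $O(\delta^{-1/4})$ gradient evaluations, compared with order $\delta^{-1}$ or more in the known results. The order $\delta^{-1/4}$ cannot be improved.

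\medskip

\section{Problem statement}

Let $H$ be a real Hilbert space, and let $x^*$ be a global solution of the problem
$$
J(x)\to\min\limits_{x\in H}. \eqno{(1)}
$$
The functional $J:\,H\to\mathbb{R}$ need not be convex. We only require it to have two Fr\'echet derivatives, with
$$
\|J''(x)-J''(y)\|\leq L\|x-y\|,\quad x,y\in H, \eqno{(2)}
$$
where $L>0$. The symbol $\|\cdot\|$ is used for the norms of both vectors and operators, and $E$ stands for the identity operator. The available data consist of a point $\xi\in H$, which serves as a guess for $x^*$, a number $\delta\geq0$, and a differentiable functional $J_\delta$ such that
$$
\|J_\delta'(x)-J'(x)\|\leq\delta(1+\|x-\xi\|),\quad x\in H. \eqno{(3)}
$$
Exact data correspond to $\delta=0$.

Since $J''(x^*)$ is not assumed to be invertible, small errors in the functional can move its minimizers far, and regularization is needed. The iteratively regularized gradient method makes one gradient step for the Tikhonov functional $J_\delta(x)+\frac{\beta}{2}\|x-\xi\|^2$ and then lowers $\beta$:
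$$
x_{n+1}=x_n-\mu_n\bigl(J_\delta'(x_n)+\beta_n(x_n-\xi)\bigr),\quad n\geq1. \eqno{(4)}
$$
Here $\mu_n,\beta_n>0$ and $\beta_n\to0$. In the notation of [1], $\beta_n=2\alpha_n$. If $\delta>0$, the process is terminated at an index $N=N(\delta)$. We estimate its error under the source condition
$$
x^*-\xi=J''(x^*)w,\quad w\in H, \eqno{(5)}
$$
and the a priori bounds
$$
\|w\|\leq\rho,\quad\|J''(x^*)\|\leq M \eqno{(6)}
$$
with given $\rho,M>0$. For fixed $\xi$, let $\mathcal P(L,M,\rho)$ be the class of pairs $(J,x^*)$ such that $x^*$ solves (1) and conditions (2), (5), (6) hold.

Three questions arise. For which $\rho$ does method (4) have an error $O(\sqrt\delta)$ on this class? Can another method handle larger $\rho$, or be substantially more accurate? How many gradient evaluations are needed to reach this accuracy?

Let us recall what is known. Method (4) goes back to [2] for convex functionals. Its counterpart for smooth nonlinear operator equations was analyzed in [3] and, with an a posteriori stopping rule, in [4]. For the Tikhonov method in the nonconvex problem (1), convergence rates were found in [5] and sharpened to $O(\sqrt\delta)$ in [6]. The analysis in [6] uses the restriction $L\|w\|<1$, whose analogue for operator equations is classical [7]. These results presuppose that an almost global minimizer of a nonconvex Tikhonov functional can be found.

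The work closest to ours is that of M.\,M.~Kokurin [1]. It treats (4) with
$$
\beta_n=2\alpha_n,\quad\alpha_n=\alpha_0(n+k)^{-s},\quad\mu_n=\mu\alpha_n
$$
and gives the estimates $O(\alpha_n)$ for $\delta=0$ and $O(\sqrt\delta)$ for $\delta>0$ in two versions. Theorem 4.1 of [1] assumes $L\|w\|<t_0\approx0.316$, $s<2/5$, and a bound on $J_\delta''-J''$ in addition to (3). Theorem 5.1 of [1] assumes $L\|w\|<1/4$ and $s<1/2$. The endpoint values of $s$ are allowed under further conditions on the parameters. In every case the number of iterations is at least of order $\delta^{-1}$.

Nesterov's acceleration [8] has been justified as a regularization method for linear equations [9, 10] and for nonlinear equations with a locally convex residual functional [11]. Inertial methods with a vanishing Tikhonov term are studied in [12--14] for convex functionals. A Newton-type method for monotone potential operators, under conditions analogous to (2) and (5), is considered in [15]. The convexity or monotonicity used in these papers is not available in our setting.

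Here we answer the three questions. After a preparatory Section 2, we prove in Section 3 that the estimates $O(\beta_n)$ and $O(\sqrt\delta)$ hold for method (4) whenever
$$
L\rho<1. \eqno{(7)}
$$
Only (3) is required of $J_\delta$, and the admissible parameters include both those of [1] and constant step sizes. The coefficient of $\sqrt\delta$ can be made arbitrarily close to
$$
\sqrt{\frac{2\rho(1+M\rho)}{1-L\rho}}.
$$
In Section 4 we obtain the same bound, under the same condition (7), for an accelerated method that starts at $\xi$ and stops after $O(\delta^{-1/4})$ steps. For exact data its error is $O(n^{-2})$. In Section 5 we show that no method improves the above coefficient by more than an absolute factor, that the order $\sqrt\delta$ is unattainable on $\mathcal P(L,M,\rho)$ if $L\rho=1$, and that uniform convergence is impossible if $L\rho>1$. Section 6 shows that the order $\delta^{-1/4}$ is optimal. Section 7 contains a comparison with [1] and a local version of the results.

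From the second proof in [1] we take the linearization of $J'$ at $x^*$, the induction that keeps $x_n$ within a distance $O(\beta_n)$ of $x^*$, and the shift of the error by $\beta_nw$. In that proof the contributions of the source element and of the nonlinearity are added by the triangle inequality. The new ingredient here is a pair of Lyapunov functionals in which the {\it squares} of these contributions are added. This is what leads to the exact threshold. The argument of Section 6 is classical [16, 17] and is included for completeness.

\section{An estimate for the linearization error}

In Sections 2--4 we fix a pair $(J,x^*)\in\mathcal P(L,M,\rho)$, assume (3) and (7), and write $A=J''(x^*)$. This operator is self-adjoint, and $0\leq A\leq ME$ because $x^*$ is a minimizer. Choose $\varepsilon$ with
$$
0<\varepsilon\leq\frac15,\quad L\rho<1-2\varepsilon, \eqno{(8)}
$$
and put
$$
q=\rho\sqrt{\frac{2}{1-2\varepsilon}},\quad K=\frac{2\rho}{1-2\varepsilon-L\rho},\quad D=1+M\rho,\quad R(\delta)=\sqrt{KD\delta}+K\delta. \eqno{(9)}
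$$
Both of our methods are stopped at
$$
N=\min\{n\geq1\,|\,q\beta_n\leq R(\delta)\}. \eqno{(10)}
$$
For $\delta=0$ we set $N=\infty$, so that a statement made for $n\leq N$ refers to all $n\geq1$.

\medskip

{\bf Lemma 2.1.} Let $\beta>0$, $q\beta\geq R(\delta)$, and $\|x-x^*\|\leq q\beta$. Then
$$
J_\delta'(x)=A(x-x^*)+\beta f,\quad\|f\|\leq\rho\beta. \eqno{(11)}
$$

{\bf Proof.} Put $r=q\beta$. Both $r$ and $r-K\delta$ are at least $\sqrt{KD\delta}$. Hence $r(r-K\delta)\geq KD\delta$, that is, $\delta(D+r)\leq r^2/K$. By (5) and (6), $1+\|x-\xi\|\leq D+r$. Since $J'(x^*)=0$, conditions (2) and (3) give
$$
\|J_\delta'(x)-A(x-x^*)\|\leq\frac L2r^2+\delta(D+r)\leq\left(\frac L2+\frac1K\right)r^2=\frac{1-2\varepsilon}{2\rho}\,q^2\beta^2=\rho\beta^2.
$$
{\bf The proof is complete.}

\medskip

Both inductions below are closed by the following consequence of the equality $2\rho^2=(1-2\varepsilon)q^2$:
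$$
(1-\tau)q^2\beta^2+2\tau\rho^2\beta^2=(1-2\varepsilon\tau)q^2\beta^2\leq q^2(1-\varepsilon\tau)^2\beta^2,\quad0\leq\tau\leq1. \eqno{(12)}
$$

\section{An error estimate for the iteratively regularized gradient method under the condition $L\rho<1$}

By the spectral theorem, $H$ can be identified isometrically with a real space $L^2(\Omega,d\omega)$ in such a way that $A$ is multiplication by a measurable function $\lambda$ with values in $[0,M]$. With this identification, define
$$
U(e,\beta)=\int_\Omega\max\{e^2,\beta^2w^2\}\,d\omega,\quad e\in H,\quad\beta>0.
$$
Clearly,
$$
\|e\|^2\leq U(e,\beta)\leq\|e\|^2+\beta^2\|w\|^2. \eqno{(13)}
$$
We begin with the change of $U$ in a single step.

\medskip

{\bf Lemma 3.1.} Let $\mu>0$, $0<\beta^+\leq\beta$, $\mu(M+\beta)\leq1$, and $\tau=\mu\beta$. For $e,f\in H$, put
$$
e^+=e-\mu\bigl(Ae+\beta f+\beta(e+Aw)\bigr).
$$
Then
$$
U(e^+,\beta^+)\leq(1-\tau)U(e,\beta)+\tau\bigl(\beta^2\|w\|^2+\|f\|^2\bigr). \eqno{(14)}
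$$

{\bf Proof.} Almost everywhere on $\Omega$,
$$
e^+=(1-\tau-\mu\lambda)\,e+\mu\lambda\,(-\beta w)+\tau\,(-f).
$$
The three weights are nonnegative and sum to one. Let $g=\max\{e^2,\beta^2w^2\}$. Convexity of the square yields
$$
(e^+)^2\leq(1-\tau-\mu\lambda)e^2+\mu\lambda\beta^2w^2+\tau f^2\leq(1-\tau)g+\tau f^2.
$$
We also have
$$
(\beta^+)^2w^2\leq\beta^2w^2\leq(1-\tau)g+\tau\beta^2w^2.
$$
The larger of the two left-hand sides is therefore at most $(1-\tau)g+\tau(\beta^2w^2+f^2)$. Integration gives (14). {\bf The proof is complete.}

\medskip

{\bf Theorem 3.1.} Let $(J,x^*)\in\mathcal P(L,M,\rho)$ with $L\rho<1$, let $J_\delta$ satisfy (3), and let $\varepsilon$ satisfy (8). Suppose that the positive parameters of method (4) obey
$$
\mu_n(M+\beta_n)\leq1,\quad(1-\varepsilon\mu_n\beta_n)\beta_n\leq\beta_{n+1}\leq\beta_n,\quad\beta_n\to0, \eqno{(15)}
$$
and that
$$
\|x_1-x^*\|\leq\rho\beta_1. \eqno{(16)}
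$$
Then, with $N$ given by (10),
$$
\|x_n-x^*\|\leq q\beta_n,\quad1\leq n\leq N. \eqno{(17)}
$$
In particular, for $\delta>0$,
$$
\|x_N-x^*\|\leq R(\delta)=\sqrt{\frac{2\rho(1+M\rho)\,\delta}{1-2\varepsilon-L\rho}}+\frac{2\rho\,\delta}{1-2\varepsilon-L\rho}. \eqno{(18)}
$$

{\bf Proof.} Put $e_n=x_n-x^*$, $U_n=U(e_n,\beta_n)$, and $\tau_n=\mu_n\beta_n$. In view of (13), it is enough to show that $U_n\leq q^2\beta_n^2$ for $n\leq N$. For $n=1$, relations (13) and (16) give $U_1\leq2\rho^2\beta_1^2\leq q^2\beta_1^2$.

Suppose that $U_n\leq q^2\beta_n^2$ for some $n<N$. Then $\|e_n\|\leq q\beta_n$ and $q\beta_n>R(\delta)$. By Lemma 2.1, $J_\delta'(x_n)=Ae_n+\beta_nf$ with $\|f\|\leq\rho\beta_n$. Since $x_n-\xi=e_n+Aw$, step (4) has the form considered in Lemma 3.1. Using (14), (12), and (15) in turn, we obtain
$$
U_{n+1}\leq(1-\tau_n)q^2\beta_n^2+2\tau_n\rho^2\beta_n^2\leq q^2(1-\varepsilon\tau_n)^2\beta_n^2\leq q^2\beta_{n+1}^2.
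$$
This proves (17), and (18) follows from (10). {\bf The proof is complete.}

\medskip

{\bf Remark 3.1.} The parameters of [1] satisfy (15) for every $s\in(0,1/2)$ once $k$ is large enough. Indeed, for them
$$
1-\frac{\beta_{n+1}}{\beta_n}\leq\frac{s}{n+k},\quad\mu_n\beta_n=2\mu\alpha_0^2(n+k)^{-2s},
$$
so it suffices to have $\mu\alpha_1(M+2\alpha_1)\leq1$ and $(k+1)^{1-2s}\geq s/(2\varepsilon\mu\alpha_0^2)$. Thus the very iteration studied in [1] has errors $O(\alpha_n)$ and $O(\sqrt\delta)$ in the whole range $L\|w\|<1$.

\medskip

{\bf Remark 3.2.} A faster admissible choice is
$$
x_1=\xi,\quad\mu_n=\frac1{2M},\quad\beta_n=\frac{2M}{2+\varepsilon(n-1)}. \eqno{(19)}
$$
Here $\beta_1=M$ and $\beta_{n+1}=\beta_n/(1+\varepsilon\mu_n\beta_n)$, which gives (15). Condition (16) holds automatically, since $\|\xi-x^*\|\leq M\rho$. The error is $O(n^{-1})$ for exact data, and $N=O(\delta^{-1/2})$ for $\delta>0$.

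\section{An error estimate for the accelerated method}

Fix $k\geq6/\varepsilon^2$ and define
$$
\beta_n=\frac{Mk(k-1)}{(n+k)(n+k-1)},\quad\tau_n=\frac{2}{\varepsilon(n+k)},\quad h_n=\frac{\tau_n}{\varepsilon(1-\tau_n)\beta_n},\quad n\geq0. \eqno{(20)}
$$
Starting from $y_0=v_0=\xi$, we compute for $n\geq1$
\begin{equation*}
\begin{split}
&x_n=(1-\tau_n)y_{n-1}+\tau_nv_{n-1},\\
&v_n=\frac{v_{n-1}-h_nJ_\delta'(x_n)+h_n\beta_n\xi}{1+h_n\beta_n},\\
&y_n=(1-\tau_n)y_{n-1}+\tau_nv_n.
\end{split}
\tag{21}
\end{equation*}
Each step uses one gradient. This is the three-sequence form of Nesterov's method found in [18], supplemented by a decreasing Tikhonov term. The first inequality in Stage 2 below is the usual starting point in the analysis of such schemes. Here it is applied to the quadratic form of $A$, since $J$ is not convex.

We need only the following properties of the parameters: $\beta_0=M$ and, for $n\geq1$,
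$$
\beta_n=(1-\varepsilon\tau_n)\beta_{n-1},\quad2\tau_n\leq\varepsilon(1-\tau_n),\quad M\tau_n^2\leq\varepsilon(1-\tau_n)\beta_n. \eqno{(22)}
$$
The first holds because $\beta_n/\beta_{n-1}=1-2/(n+k)$. The other two follow from
$$
\tau_n\leq\frac\varepsilon3,\qquad\frac{M\tau_n^2}{\beta_n}\leq\frac{4}{\varepsilon^2k(k-1)}\leq\frac{2}{3(k-1)}\leq\frac{2\varepsilon}3\leq\varepsilon(1-\tau_n).
$$

For $n\geq0$, put
$$
z_n=y_n-x^*+\beta_nw,\quad u_n=v_n-x^*+(1-\varepsilon)\beta_nw,
$$
$$
V_n=\|y_n-x^*\|^2+\frac{(Az_n,z_n)}{\beta_n}+\varepsilon\|u_n\|^2. \eqno{(23)}
$$
The next lemma shows that $V_n$ satisfies the same recursion as $U_n$ in Section 3.

\medskip

{\bf Lemma 4.1.} For every $n\geq1$,
$$
\|x_n-x^*\|^2\leq(1-\tau_n)V_{n-1}+2\tau_n\rho^2\beta_{n-1}^2. \eqno{(24)}
$$
If, moreover, $J_\delta'(x_n)=A(x_n-x^*)+\beta_nf$ with $\|f\|\leq\rho\beta_{n-1}$, then
$$
V_n\leq(1-\tau_n)V_{n-1}+2\tau_n\rho^2\beta_{n-1}^2. \eqno{(25)}
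$$

{\bf Proof.} Scheme (21) commutes with translations, so we may take $x^*=0$ and $\xi=-Aw$. We abbreviate $\tau=\tau_n$, $\beta=\beta_n$, and $b=(1-\varepsilon)\beta_{n-1}$. Then $u_{n-1}=v_{n-1}+bw$ and $\beta=(1-\tau)\beta_{n-1}+\tau b$.

\medskip

{\bf Stage 1.} By convexity of the squared norm,
$$
\|x_n\|^2\leq(1-\tau)\|y_{n-1}\|^2+\tau\|u_{n-1}-bw\|^2\leq(1-\tau)\|y_{n-1}\|^2+2\tau\|u_{n-1}\|^2+2\tau b^2\rho^2.
$$
Since $2\tau\leq\varepsilon(1-\tau)$ and $A\geq0$, this gives (24).

\medskip

{\bf Stage 2.} Introduce
$$
\tilde u=v_n+bw,\quad d=v_n-v_{n-1}=\tilde u-u_{n-1},\quad p=x_n+\beta w.
$$
From (21) and (22),
$$
z_n=(1-\tau)z_{n-1}+\tau\tilde u,\quad z_n-p=\tau d,\quad u_n=\tilde u-\varepsilon\tau bw. \eqno{(26)}
$$
The second line of (21) means that
$$
-\frac{d}{h_n}=J_\delta'(x_n)+\beta(v_n-\xi)=Ap+\beta(v_n+f).
$$
By the definition of $h_n$, this is the same as
$$
\frac\tau\beta Ap=-\varepsilon(1-\tau)d-\tau(v_n+f). \eqno{(27)}
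$$
Using (26) and the inequality $2(Ap,z)-(Ap,p)\leq(Az,z)$ with $z=(1-\tau)z_{n-1}$, we find
\begin{equation*}
\begin{split}
(Az_n,z_n)&=2(Ap,z_n)-(Ap,p)+\tau^2(Ad,d)\\
&\leq(1-\tau)^2(Az_{n-1},z_{n-1})+2\tau(Ap,\tilde u)+M\tau^2\|d\|^2.
\end{split}
\end{equation*}
Divide by $\beta$ and substitute (27). Since $(1-\tau)\beta_{n-1}\leq\beta$ and $M\tau^2\leq\varepsilon(1-\tau)\beta$, the result is
$$
\frac{(Az_n,z_n)}{\beta}\leq(1-\tau)\frac{(Az_{n-1},z_{n-1})}{\beta_{n-1}}+\varepsilon(1-\tau)\bigl(\|d\|^2-2(d,\tilde u)\bigr)-2\tau(v_n+f,\tilde u).
$$
The last two terms are transformed by the identities
$$
\|d\|^2-2(d,\tilde u)=\|u_{n-1}\|^2-\|\tilde u\|^2,
$$
$$
2(v_n+f,\tilde u)=\|v_n\|^2+\|\tilde u+f\|^2-b^2\|w\|^2-\|f\|^2.
$$
Now add the inequality $\|y_n\|^2\leq(1-\tau)\|y_{n-1}\|^2+\tau\|v_n\|^2$. The terms $\tau\|v_n\|^2$ cancel, and we are left with
\begin{equation*}
\begin{split}
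&\|y_n\|^2+\frac{(Az_n,z_n)}{\beta}+\varepsilon(1-\tau)\|\tilde u\|^2+\tau\|\tilde u+f\|^2\\
&\qquad\leq(1-\tau)V_{n-1}+\tau\bigl(b^2\|w\|^2+\|f\|^2\bigr).
\end{split}
\tag{28}
\end{equation*}

\medskip

{\bf Stage 3.} It remains to pass from $\tilde u$ to $u_n$. By (26), $u_n=(1-\tau)\tilde u+\tau(\tilde u-\varepsilon bw)$. We apply convexity and then the inequality
$$
\varepsilon\|g_1-g_2\|^2\leq\|g_1\|^2+\frac{\varepsilon}{1-\varepsilon}\|g_2\|^2
$$
with $g_1=\tilde u+f$ and $g_2=f+\varepsilon bw$. This gives
$$
\varepsilon\|u_n\|^2\leq\varepsilon(1-\tau)\|\tilde u\|^2+\tau\|\tilde u+f\|^2+\frac{\varepsilon\tau}{1-\varepsilon}\|f+\varepsilon bw\|^2.
$$
Together with (28) and the bounds on $\|w\|$ and $\|f\|$, it follows that
$$
V_n\leq(1-\tau)V_{n-1}+\tau\rho^2\beta_{n-1}^2\left((1-\varepsilon)^2+1+\frac{\varepsilon(1+\varepsilon)^2}{1-\varepsilon}\right).
$$
The last factor equals $2-\varepsilon(1-5\varepsilon)/(1-\varepsilon)$, which is at most $2$ by (8). This is (25). {\bf The proof is complete.}

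\medskip

{\bf Theorem 4.1.} Let $(J,x^*)\in\mathcal P(L,M,\rho)$ with $L\rho<1$, let $J_\delta$ satisfy (3), and let $\varepsilon$ satisfy (8). Then the iterates of method (20), (21), with $N$ given by (10), satisfy
$$
\|x_n-x^*\|\leq q\beta_n\leq\frac{qMk^2}{(n+k)^2},\quad1\leq n\leq N.
$$
For $\delta>0$, estimate (18) holds, and the number of gradient evaluations needed to compute $x_N$ is
$$
N-1\leq k\sqrt{\frac{qM}{R(\delta)}}=O(\delta^{-1/4}). \eqno{(29)}
$$

{\bf Proof.} We have $y_0-x^*=-Aw$, $z_0=(ME-A)w$, and $u_0=((1-\varepsilon)ME-A)w$. For $0\leq\lambda\leq M$,
$$
\lambda^2+\frac{\lambda(M-\lambda)^2}{M}\leq\lambda^2+\lambda(M-\lambda)\leq M^2,\quad|(1-\varepsilon)M-\lambda|\leq M.
$$
Hence $V_0\leq(1+\varepsilon)M^2\rho^2\leq q^2\beta_0^2$.

Let $1\leq n\leq N$ and $V_{n-1}\leq q^2\beta_{n-1}^2$. By (12) and (22), the common right-hand side of (24) and (25) does not exceed $q^2\beta_n^2$. Thus $\|x_n-x^*\|\leq q\beta_n$. If $n<N$, Lemma 2.1 with $x=x_n$ and $\beta=\beta_n$ provides the representation required for (25), and so $V_n\leq q^2\beta_n^2$. This completes the induction.

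The inequality $\beta_n\leq Mk^2/(n+k)^2$ follows from (20), and (18) follows from (10). Finally, if $N>1$, then $R(\delta)<q\beta_{N-1}\leq qMk^2/(N-1)^2$, which gives (29). {\bf The proof is complete.}

\medskip

The parameters in (19) and (20) involve only $M$ and $\varepsilon$. The choice of $\varepsilon$ and the stopping rule use, in addition, $L$, $\rho$, and $\delta$. No other information about $J$ or $x^*$ is needed.

\section{Sharpness of the threshold and of the coefficient in the error estimate}

In this section $\dim H\geq2$, and (7) is no longer assumed. The best accuracy that can be guaranteed on $\mathcal P(L,M,\rho)$ is
$$
\Delta(\delta)=\inf_{\mathcal A}\,\sup\|\mathcal A(J_\delta)-x^*\|.
$$
The supremum is over all $(J,x^*)\in\mathcal P(L,M,\rho)$ and all $J_\delta$ satisfying (3). The infimum is over all maps $\mathcal A$ that assign a point of $H$ to a functional. They may depend on $\delta$, $\xi$, $L$, $M$, and $\rho$. We use the standard two-point argument. If $(J_0,x_0^*)$ and $(J_1,x_1^*)$ belong to the class and $\|J_1'(x)-J_0'(x)\|\leq\delta(1+\|x-\xi\|)$ on $H$, then $J_0$ is an admissible approximation of both functionals, and therefore
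$$
\Delta(\delta)\geq\frac12\|x_1^*-x_0^*\|. \eqno{(30)}
$$

The examples are first constructed on the plane of points $t=(t_1,t_2)$ with Euclidean norm $|t|$. We write $F^{(i)}$ for the $i$th derivative and measure it in the norm of multilinear forms. The letter $C$ denotes absolute constants, and $c=(-1,0)$. Our first goal is a nonnegative function that vanishes on an arc of the unit circle centered at $c$ and whose Hessian has Lipschitz constant close to one.

\medskip

{\bf Lemma 5.1.} For every $\gamma\in(0,1/2]$ there is a function $F\in C^\infty(\mathbb{R}^2)$ such that $\|(F^2/2)^{(3)}\|\leq1+\gamma/4$ on $\mathbb{R}^2$ and, in a neighborhood of the origin,
$$
F(t)=\frac12\bigl(|t-c|^2-1\bigr)\left(1-\frac23t_1\right). \eqno{(31)}
$$

{\bf Proof.} The right-hand side of (31) equals $t_1+Q(t)$, where
$$
Q(t)=\frac12t_2^2-\frac16t_1^2-\frac13t_1|t|^2.
$$
Fix a smooth function $\psi:\,\mathbb{R}\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\nu\in(0,1)$, let $\chi(t)=\psi(\nu\ln(|t|/\nu))$ and $\chi(0)=1$. Then $\chi=1$ near the origin, $\chi=0$ for $|t|\geq\nu$, and
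$$
\|\chi^{(i)}(t)\|+\|(\chi^2)^{(i)}(t)\|\leq C\nu|t|^{-i},\quad i=1,2,3.
$$
Put $F=t_1+\chi Q$. Then
$$
\frac{F^2}2=\frac{t_1^2}2+\chi P-\frac13\chi\,t_1^2|t|^2+\frac12\chi^2Q^2,\quad P(t)=\frac12t_1t_2^2-\frac16t_1^3.
$$
The matrix
$$
P''(t)=\begin{pmatrix}-t_1&t_2\\ t_2&t_1\end{pmatrix}
$$
is linear in $t$ and has norm $|t|$, so $\|P^{(3)}\|=1$. Since $\|P^{(i)}(t)\|\leq C|t|^{3-i}$, the Leibniz rule gives $\|(\chi P)^{(3)}\|\leq1+C\nu$. The polynomials $t_1^2|t|^2$ and $Q^2$ vanish to order four at the origin. The third derivatives of the last two terms of $F^2/2$ are therefore bounded by $C|t|\leq C\nu$ on the support of $\chi$. It remains to take $\nu$ small enough. {\bf The proof is complete.}

\medskip

If $|p-c|=1$, the first coordinate of $p$ equals $-|p|^2/2$. Hence, for such points $p$ close to the origin,
$$
F(p)=0,\quad F'(p)=a_p(p-c),\quad a_p=1+|p|^2/3. \eqno{(32)}
$$
Next we move the guess slightly from the center of the circle toward the origin. A small perturbation of $F$ then transfers the source condition from the origin to another point of the arc.

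\medskip

{\bf Lemma 5.2.} There is an absolute constant $C_1$ with the following property. Let $\gamma\in(0,1/2]$ and $\zeta=(1-\gamma)c$. For all sufficiently small $d>0$ there are smooth functions $j_0,j_1\geq0$ on $\mathbb{R}^2$ and points $p_0,p_1$ with $|p_1-p_0|=d$ such that, for $l=0,1$,
$$
j_l(p_l)=0,\quad\sup\|j_l^{(3)}\|\leq1+\frac\gamma2,\quad\|j_l''(p_l)\|\leq2,
$$
$$
p_l-\zeta=j_l''(p_l)w_l,\quad|w_l|\leq1-\gamma.
$$
Moreover, $|j_1'-j_0'|\leq C_1\gamma d^2$ on $\mathbb{R}^2$, and $j_1=j_0$ on the disc $|t-\zeta|\leq1/4$.

{\bf Proof.} Take $F$ from Lemma 5.1 and put $j_0=F^2/2$, $p_0=0$. By (32), $j_0''(0)$ is the orthogonal projection onto the line spanned by $c$, so we can take $w_0=-\zeta$.

Choose $p_1=p$ with $|p-c|=1$ and $|p|=d\leq1$. Fix a smooth function $\varphi$ that equals $1$ near the origin and is supported in the unit disc. For an absolute constant $\ell\geq1$ to be chosen below, put
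$$
r=\ell d,\quad G(t)=\frac{a_p\gamma}{1-\gamma}\,(p,t-p)\,\varphi\left(\frac{t-p}{r}\right),\quad j_1=\frac12(F+G)^2.
$$
By (32), $(F+G)(p)=0$ and
$$
(F+G)'(p)=a_p(p-c)+\frac{a_p\gamma}{1-\gamma}\,p=\frac{a_p}{1-\gamma}(p-\zeta).
$$
Thus $j_1''(p)$ has rank one, and $p-\zeta$ is its eigenvector with eigenvalue
$$
\Lambda=\frac{a_p^2|p-\zeta|^2}{(1-\gamma)^2}.
$$
As $d\to0$ we have $\Lambda\to1$, so $\|j_1''(p)\|\leq2$ for small $d$. Since $|p-\zeta|\geq|p-c|-|c-\zeta|=1-\gamma$, the vector $w_1=(p-\zeta)/\Lambda$ satisfies $|w_1|\leq1-\gamma$.

The difference $j_1-j_0=FG+G^2/2$ is supported in the disc $|t-p|\leq r$. For small $d$, this disc lies in the region where (31) holds and $|t|\leq1/8$. In particular, it does not meet the disc $|t-\zeta|\leq1/4$. On it, $F$ is a fixed polynomial vanishing at $p$, and $r\leq1$. Consequently,
$$
\|F^{(i)}\|\leq Cr^{1-i},\quad\|G^{(i)}\|\leq C\gamma d\,r^{1-i},\quad0\leq i\leq3.
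$$
The Leibniz rule gives $\|(j_1-j_0)^{(i)}\|\leq C_2\gamma d\,r^{2-i}$ for $i\leq3$, where $C_2\geq1$ does not depend on $\gamma$, $d$, or $\ell$. Take $\ell=4C_2$. For $i=3$ the bound becomes $\gamma/4$, so $\|j_1^{(3)}\|\leq1+\gamma/2$. For $i=1$ it becomes $C_1\gamma d^2$ with $C_1=4C_2^2$. {\bf The proof is complete.}

\medskip

To carry such examples over to $H$, identify $\mathbb{R}^2$ with a two-dimensional subspace of $H$, and let $\Pi$ be the orthogonal projection onto it. Given a smooth function $j$, a point $\zeta\in\mathbb{R}^2$, and numbers $m,\sigma>0$, define
$$
J(x)=m\sigma^2j\left(\zeta+\frac{\Pi(x-\xi)}{\sigma}\right)+\frac m2\|(E-\Pi)(x-\xi)\|^2. \eqno{(33)}
$$
This functional satisfies (2) with the constant $(m/\sigma)\sup\|j^{(3)}\|$. Suppose that $p$ minimizes $j$, $\|j''(p)\|\leq2$, and $p-\zeta=j''(p)\hat w$. Then $x^*=\xi+\sigma(p-\zeta)$ minimizes $J$, $\|J''(x^*)\|\leq2m$, and (5) holds with $w=(\sigma/m)\hat w$.

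\medskip

{\bf Theorem 5.1.} Let $\dim H\geq2$ and $L,M,\rho>0$.

(a) If $L\rho<1$, then, with an absolute constant $c_0>0$,
$$
c_0\sqrt{\frac{\rho(1+M\rho)}{1-L\rho}}\leq\liminf_{\delta\to0}\frac{\Delta(\delta)}{\sqrt\delta}\leq\limsup_{\delta\to0}\frac{\Delta(\delta)}{\sqrt\delta}\leq\sqrt{\frac{2\rho(1+M\rho)}{1-L\rho}}.
$$

(b) If $L\rho=1$, then $\Delta(\delta)/\sqrt\delta\to\infty$ as $\delta\to0$.

(c) If $L\rho>1$, then $\inf_{\delta>0}\Delta(\delta)>0$. This remains true if the class is restricted to functionals with a unique global minimizer.

{\bf Proof.} Throughout the proof, $m=M/2$ and $D=1+M\rho$.

(a) By Theorem 4.1, $\Delta(\delta)\leq R(\delta)$ for every $\varepsilon$ satisfying (8). Letting first $\delta\to0$ and then $\varepsilon\to0$ gives the upper bound.

For the lower bound, suppose first that $3/4\leq L\rho<1$. Put
$$
\gamma=2(1-L\rho),\quad\sigma=\frac{m(1+\gamma/2)}{L}\geq m\rho,
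$$
and apply (33) to the functions of Lemma 5.2. The resulting pairs $(J_0,x_0^*)$ and $(J_1,x_1^*)$ belong to $\mathcal P(L,M,\rho)$, because
$$
\frac m\sigma\left(1+\frac\gamma2\right)=L,\quad\frac\sigma m(1-\gamma)\leq\frac{1-\gamma/2}{L}=\rho.
$$
We have $\|J_1'-J_0'\|\leq C_1m\sigma\gamma d^2$ on $H$. The difference vanishes unless $\|x-\xi\|\geq\sigma/4\geq M\rho/8$, in which case $1+\|x-\xi\|\geq D/8$. Define $d$ by $C_1m\sigma\gamma d^2=D\delta/8$. For small $\delta$ this value is admissible in Lemma 5.2, and (30) applies with
$$
\|x_1^*-x_0^*\|^2=\sigma^2d^2=\frac\sigma m\cdot\frac{D\delta}{8C_1\gamma}\geq\frac{\rho D\delta}{16C_1(1-L\rho)}.
$$

Now let $L\rho<3/4$. Here quadratic functionals suffice. Take $\xi=0$ without loss of generality, write $\Pi x=(t_1,t_2)$, and put
$$
a=\frac{m\rho}2,\quad\lambda=\sqrt{\frac{2(1+a)\delta}{\rho}},
$$
$$
J_0(x)=\frac m2(t_1-a)^2+\frac\lambda2t_2^2,\quad J_1(x)=J_0(x)-\delta t_2(1+t_1).
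$$
Then $\|J_1'(x)-J_0'(x)\|\leq\delta(1+\|x\|)$. For small $\delta$, both Hessians have norm at most $M$ and are positive definite on the plane. The point $x_0^*=(a,0)$ minimizes $J_0$, with source element $(\rho/2,0)$. On the plane, the inverse Hessian of $J_1$ is
$$
B=\frac1{m\lambda-\delta^2}\begin{pmatrix}\lambda&\delta\\ \delta&m\end{pmatrix}.
$$
Hence $J_1$ is minimized at $x_1^*=B(ma,\delta)^T$, and as $\delta\to0$,
$$
x_1^*=\left(a+o(1),\ (1+o(1))\frac{\rho\lambda}2\right),\quad Bx_1^*\to\left(\frac\rho2,\frac\rho2\right).
$$
So the source element $Bx_1^*$ has norm less than $\rho$ for small $\delta$, and both pairs lie in the class. Since $1+a\geq D/4$, we get $\|x_1^*-x_0^*\|^2\geq(1+o(1))\rho D\delta/8$. Together with (30) and $1-L\rho>1/4$, this completes the proof of (a).

(b) The class $\mathcal P(L,M,1/L)$ contains $\mathcal P(L,M,\rho')$ for every $\rho'<1/L$. The lower bound in (a), written for $\rho'$, tends to infinity as $\rho'\to1/L$.

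(c) Choose $\gamma\in(0,1/2]$ with $1+\gamma/4\leq L\rho$, and take $F$ from Lemma 5.1. Fix distinct points $p_0,p_1$ on the circle $|t-c|=1$, so close to the origin that (32) holds and $a_{p_l}^2\leq3/2$. For $0<\eta\leq1/2$, put
$$
j_l(t)=\frac12F(t)^2+\frac\eta2|t-p_l|^2,\quad l=0,1.
$$
The only minimizer of $j_l$ is $p_l$. The unit vector $p_l-c$ is an eigenvector of $j_l''(p_l)$ for its largest eigenvalue $a_{p_l}^2+\eta\in[1,2]$. Apply (33) with $\zeta=c$ and $\sigma=m\rho$. We obtain two pairs in $\mathcal P(L,M,\rho)$ with unique minimizers. The distance between these minimizers is $\sigma|p_1-p_0|$, independently of $\eta$. The difference $J_1'-J_0'$ is a constant vector of norm $m\sigma\eta|p_1-p_0|$, which is at most $\delta$ for small $\eta$. By (30), $\Delta(\delta)\geq\sigma|p_1-p_0|/2$ for all $\delta>0$. {\bf The proof is complete.}

\medskip

{\bf Remark 5.1.} In part (c) we have $J_1''=J_0''$, so an additional bound on $J_\delta''-J''$, such as the one in [1], would not raise the threshold. Nor would exact data. For $\eta=0$ the construction gives a single functional with two minimizers, each satisfying (5) and (6), and a sequence started at $\xi$ cannot converge to both.

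\medskip

{\bf Remark 5.2.} The construction in part (c) works for every $m\in(0,M/2]$. There $x^*-\xi$ is an eigenvector of $J''(x^*)$ of norm $m\rho$, with eigenvalue at least $m$. For $0<\theta<1$ we therefore have $x^*-\xi=J''(x^*)^\theta w_\theta$ with $\|w_\theta\|\leq m^{1-\theta}\rho$, and this bound tends to zero with $m$. Thus, if (5) is replaced by a source condition with exponent $\theta<1$, no positive bound on the source element, however small, ensures uniform convergence.

\section{A lower bound for the number of gradient evaluations}

Consider a deterministic method that knows $\xi$, $L$, $M$, $\rho$ and evaluates the exact gradient at $n\geq1$ points. Each point may depend on the preceding answers. The method then returns a point $\hat x$. The following statement is the classical bound of Nemirovsky [16], proved with the tridiagonal example of [17, \S\,2.1] and adjusted to our class.

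\medskip

{\bf Theorem 6.1.} Let $\dim H=\infty$. For every such method there is a pair $(J,x^*)\in\mathcal P(L,M,\rho)$ with quadratic $J$ such that
$$
\|\hat x-x^*\|\geq\frac{M\rho}{3(2n+1)^2}.
$$

{\bf Proof.} Let $\xi=0$ and $m=2n$. Given orthonormal vectors $e_1,\ldots,e_m$, put $e_0=e_{m+1}=0$ and
$$
Ae_i=\frac M4(2e_i-e_{i-1}-e_{i+1}),\quad x^*=a\sum_{i=1}^m(m+1-i)e_i.
$$
Let $A=0$ on the orthogonal complement of these vectors, choose $a>0$ so that $\|x^*\|=M\rho/(m+1)^2$, and set $J(x)=\frac12(A(x-x^*),x-x^*)$. On the span of the $e_i$, the eigenvalues of $A$ are
$$
M\sin^2\frac{\pi i}{2(m+1)}\in\left[\frac{M}{(m+1)^2},\,M\right],\quad1\leq i\leq m.
$$
Hence $(J,x^*)\in\mathcal P(L,M,\rho)$. Also, $Ax^*=\frac M4a(m+1)e_1$.

We choose the vectors $e_i$ while the method runs. When the $i$th point $x^{(i)}$ is announced, take $e_i$ orthogonal to $e_1,\ldots,e_{i-1}$ and to $x^{(1)},\ldots,x^{(i)}$. All later vectors will be orthogonal to $x^{(i)}$ as well, so the answer
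$$
J'(x^{(i)})=\sum_{l<i}(x^{(i)},e_l)Ae_l-Ax^*
$$
involves only the vectors $e_1,\ldots,e_i$ already chosen. At the end, take $e_{n+1},\ldots,e_m$ orthogonal to the earlier vectors, to all $x^{(i)}$, and to $\hat x$. Then
$$
\|\hat x-x^*\|^2\geq a^2\sum_{l=1}^nl^2=\frac{n+1}{2(4n+1)}\|x^*\|^2\geq\frac18\|x^*\|^2.
$$
{\bf The proof is complete.}

\medskip

Thus the rate $O(n^{-2})$ in Theorem 4.1 is optimal in order. Since $J_\delta=J$ satisfies (3) for every $\delta$, a deterministic gradient method with guaranteed error $O(\sqrt\delta)$ needs at least a constant multiple of $\delta^{-1/4}$ evaluations, in agreement with (29).

\section{Comparison with known estimates and the case of local smoothness}

The table lists four results, each of which gives the error $O(\sqrt\delta)$. For [1] we show the best exponents permitted there, including the endpoint cases of its Remarks 4.2 and 5.1.

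\begin{center}
\begin{tabular}{lccc}
\hline
Result & Threshold for $L\|w\|$ & Error for $\delta=0$ & Order of $N(\delta)$\\
\hline
Theorem 4.1 of [1] & $\approx0.316$ & $O(n^{-2/5})$ & $\delta^{-5/4}$\\
Theorem 5.1 of [1] & $1/4$ & $O(n^{-1/2})$ & $\delta^{-1}$\\
Theorem 3.1 with (19) & $1$ & $O(n^{-1})$ & $\delta^{-1/2}$\\
Theorem 4.1 & $1$ & $O(n^{-2})$ & $\delta^{-1/4}$\\
\hline
\end{tabular}
\end{center}

By Theorems 5.1 and 6.1, none of the three entries in the last row can be improved. These lower bounds concern the worst case over $\mathcal P(L,M,\rho)$, and individual problems may behave better. We do not determine the exact constant in Theorem 5.1(a) or the best dependence of the number of steps on $1-L\rho$.

As in [1], smoothness is needed only near the solution.

\medskip

{\bf Theorem 7.1.} Let $J$ and $J_\delta$ be defined on an open set containing the ball $\|x-x^*\|\leq q\beta_1$, where $x^*$ is a local minimizer of $J$ satisfying (5) and (6) with $L\rho<1$. Suppose that (2) and (3) hold on this ball. Then, with the same conditions on the parameters and initial points, the conclusions of Theorems 3.1 and 4.1 hold.

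{\bf Proof.} Minimality of $x^*$ was used only through $J'(x^*)=0$ and $A\geq0$. Conditions (2) and (3) were used only in Lemma 2.1, on the segment joining $x^*$ and $x_n$. In both inductions, the bound $\|x_n-x^*\|\leq q\beta_n\leq q\beta_1$ is established before the gradient at $x_n$ is used. The auxiliary points $y_n$ and $v_n$ are never substituted into $J_\delta'$. {\bf The proof is complete.}

\medskip

For method (4) this ball can be made small by starting close to $x^*$ with a small $\beta_1$. For method (21), which starts at $\xi$, its radius is less than $2M\rho$.

\begin{center}
\textbf{References}
\end{center}

1. {\it Kokurin M.M.} Error Estimates for the Iteratively Regularized Gradient Method for Ill-Posed Optimization Problems in a Hilbert Space. 2026. arXiv:2608.03603.

2. {\it Vasil'ev F.P.} Regularization of Ill-Posed Problems of Minimization in Approximately Specified Sets. {\it U.S.S.R. Computational Mathematics and Mathematical Physics.} 1980. V.20. No.1. P.41--53.

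3. {\it Bakushinskii A.B.} An Iteratively Regularized Gradient Method for Solving Nonlinear Irregular Equations. {\it Computational Mathematics and Mathematical Physics.} 2004. V.44. No.5. P.759--765.

4. {\it Kokurin M.M.} Convergence Rate Estimates for an Iteratively Regularized Gradient Method with an a Posteriori Stopping Rule. {\it Russian Mathematics.} 2026. V.70. No.2. P.34--42.

5. {\it Kokurin M.Yu.} Convergence Rate Estimates for Tikhonov's Scheme as Applied to Ill-Posed Nonconvex Optimization Problems. {\it Computational Mathematics and Mathematical Physics.} 2017. V.57. No.7. P.1101--1110.

6. {\it Kokurin M.M.} Improved Accuracy Estimation of the Tikhonov Method for Ill-Posed Optimization Problems in Hilbert Space. {\it Computational Mathematics and Mathematical Physics.} 2023. V.63. No.4. P.519--527.

7. {\it Engl H.W., Kunisch K., Neubauer A.} Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. {\it Inverse Problems.} 1989. V.5. P.523--540.

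8. {\it Nesterov Yu.E.} A method of solving a convex programming problem with convergence rate $O(1/k^2)$. {\it Soviet Mathematics Doklady.} 1983. V.27. P.372--376.

9. {\it Neubauer A.} On Nesterov acceleration for Landweber iteration of linear ill-posed problems. {\it Journal of Inverse and Ill-Posed Problems.} 2017. V.25. P.381--390.

10. {\it Kindermann S.} Optimal-order convergence of Nesterov acceleration for linear ill-posed problems. {\it Inverse Problems.} 2021. V.37. arXiv:2101.08168.

11. {\it Hubmer S., Ramlau R.} Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional. {\it Inverse Problems.} 2018. V.34. 095003.

12. {\it Attouch H., L\'aszl\'o S.C.} Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. 2021. arXiv:2104.11987.

13. {\it Karapetyants M., L\'aszl\'o S.C.} A Nesterov type algorithm with double Tikhonov regularization: fast convergence of the function values and strong convergence to the minimal norm solution. 2023. arXiv:2308.05056.

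14. {\it Adly S., Ho V.T., Nguyen H.N.} Accelerated Inertial Gradient Algorithms with Vanishing Tikhonov Regularization. 2026. arXiv:2601.23035.

15. {\it Singh A., Sharma H.} A noise-level-free parameter-choice rule for iterated Lavrentiev regularization of nonlinear potential monotone ill-posed problems. 2026. arXiv:2610.26966.

16. {\it Nemirovsky A.S.} Information-based complexity of linear operator equations. {\it Journal of Complexity.} 1992. V.8. P.153--175.

17. {\it Nesterov Yu.} Introductory Lectures on Convex Optimization: A Basic Course. Boston: Kluwer, 2004.

18. {\it Auslender A., Teboulle M.} Interior gradient and proximal methods for convex and conic optimization. {\it SIAM Journal on Optimization.} 2006. V.16. P.697--725.

\end{document}
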